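\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{\textbf{The Critical Alphabet Size for Normal Approximation of Bounded-Kernel $U$- and $V$-statistics under Stretched-Exponential Strong Mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each $n$, let $(X_{n,t})_{t\ge1}$ be a sequence of random variables taking at most $N_n$ values each, with strong mixing coefficient at most $\exp(-c_0t^\gamma)$, $0<\gamma\le1$. We prove that a nonhomogeneous $U$- or $V$-statistic of fixed order $r\ge2$ with kernels bounded by $1$ is asymptotically normal, together with its moments, if its standard deviation is of larger order than
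$$n^{r-1}(\ln n)^{1/\gamma}+n^{r-2}(\ln N_n)^{2/\gamma}.$$
When $\ln N_n=o(n^\gamma)$, no constant multiple of this quantity suffices, even for stationary sequences and symmetric kernels. In particular, a variance of order at least $n^{2r-1}$ guarantees normality exactly when $\ln N_n=o(n^{3\gamma/4})$. The main example comes from a random walk on the complete flags of $\mathbb F_2^d$ in which only the line and the hyperplane are observed.
\end{abstract}

\section*{Introduction}

W.~Hoeffding~\cite{Hoeff} proved the asymptotic normality of $U$-statistics of independent observations, and K.~Yoshihara~\cite{Yosh} extended it to absolutely regular sequences. V.~Mikhailov and N.~Mezhennaya~\cite{MM} were motivated by counts of long tuples in discrete sequences. They allowed both the kernel and the law of the sequence to depend on $n$, and considered the sums
\begin{gather}
U_n=\sum_{1\le j_1<\ldots<j_r\le n}f_{n;j_1,\ldots,j_r}(X_{n,j_1},\ldots,X_{n,j_r}),\label{U}\\
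V_n=\sum_{j_1,\ldots,j_r=1}^n f_{n;j_1,\ldots,j_r}(X_{n,j_1},\ldots,X_{n,j_r}).\label{V}
\end{gather}
Write $\D$ for the variance, $\xi^*=(\xi-\E\xi)/\sqrt{\D\xi}$, and $\beta_n(t)$ for the absolute regularity coefficient of the $n$th row. One of their results reads as follows.

\begin{theorem}[Theorem 4 of~\cite{MM}]\label{thMM}
Suppose that the rows are strictly stationary, the kernels are uniformly bounded, and $\beta_n(t)\le t^{-h(t)}$, where $h(t)\to\infty$. If $\D U_n\ge Cn^{2(r-1)+\varkappa}$ for some $C,\varkappa>0$, then $U_n^*$ is asymptotically standard normal together with its moments.
\end{theorem}

We ask how far absolute regularity can be weakened here to strong mixing. The proof in~\cite{MM} rests on a covariance inequality for functions of two interlaced sets of observations (Lemma~2 there). Strong mixing only controls a function of the past times a function of the future.

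H.~Dehling and M.~Wendler~\cite{DW} obtained a central limit theorem for second-order $U$-statistics of a strongly mixing sequence by imposing a continuity condition on a fixed kernel. D.~Giraudo~\cite{Gir} recently weakened Yoshihara's assumptions for arbitrary order, and asked for a version involving only the strong mixing coefficients. For discrete observations and arbitrary bounded kernels, the natural substitute for continuity is a bound on the size $N_n$ of the alphabet.

We determine the admissible size for the mixing rates $\exp(-c_0t^\gamma)$, $0<\gamma\le1$, and every fixed $r\ge2$. For $0<\varkappa\le1$, the conclusion of Theorem~\ref{thMM} survives under strong mixing at this rate if and only if
$$\ln N_n=o\bigl(n^{\gamma(2+\varkappa)/4}\bigr).$$
For geometric mixing and $\varkappa=1$, the classical theorem breaks down in three stages. Its centering can fail when $\ln N_n$ reaches the order $n^{1/2}$, its normalization at the order $n^{2/3}$, and normality itself at the order $n^{3/4}$. We know of no earlier result that locates these boundaries. Slower mixing rates are not treated.

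\section{Limit Theorems}

For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\PP(A\cap B)-\PP(A)\PP(B)|,$$
and let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square-integrable $\mathcal A$- and $\mathcal B$-measurable variables. Clearly $\alpha\le\rho$. Taking $\mathcal A=\sigma(X_{n,u},u\le s)$, $\mathcal B=\sigma(X_{n,u},u\ge s+t)$ and the supremum over $s$ gives the coefficients $\alpha_n(t)$ and $\rho_n(t)$.

Fix $r\ge2$, $\gamma\in(0,1]$ and $c_0>0$, and let $N_n\ge2$ be integers. We call an array with its kernels \emph{admissible} if each $X_{n,t}$ takes at most $N_n$ values, all kernels are bounded by $1$ in absolute value, and
\begin{equation}\label{mix}
\alpha_n(t)\le\exp(-c_0t^\gamma),\qquad t\ge1.
\end{equation}
Stationarity is not required. We call the kernel \emph{homogeneous} if, for each $n$, it is a single symmetric function $f_n$ that does not depend on $j_1,\ldots,j_r$. For $n\ge r$ put
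$$
\ell_n=(\ln n)^{1/\gamma},\qquad L_n=(\ln N_n)^{1/\gamma},\qquad \Delta_n=n^{r-1}\ell_n+n^{r-2}L_n^2 .
$$

\begin{theorem}\label{thCLT}
If the array is admissible and $\D U_n/\Delta_n^2\to\infty$, then $U_n^*$ tends to the standard normal law in distribution and with all moments.
\end{theorem}

The variance condition cannot be weakened.

\begin{theorem}\label{thEx}
Let $L_n=o(n)$ and $K>0$. There is an admissible array with strictly stationary rows and a homogeneous kernel such that $\D U_n\ge K\Delta_n^2$ for all large $n$, but no subsequence of $U_n^*$ converges in distribution to the standard normal law. For all large $n$ with $L_n^2\ge n\ell_n$, its rows satisfy~\eqref{mix} even with $\rho_n$ in place of $\alpha_n$.
\end{theorem}

\begin{corollary}\label{cor1}
Let $0<\varkappa\le1$. The condition $\liminf n^{-2(r-1)-\varkappa}\D U_n>0$ implies the asymptotic normality of $U_n^*$ for all admissible arrays if and only if $\ln N_n=o(n^{\gamma(2+\varkappa)/4})$. The same holds within the class of stationary rows and homogeneous kernels.
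\end{corollary}

Next we describe the accuracy of Hoeffding's linear approximation. Let $\tilde X_1,\ldots,\tilde X_n$ be independent, with $\tilde X_t$ distributed as $X_{n,t}$, and let $\tilde U_n$ be the sum~\eqref{U} computed from them. Put
$$
\theta_n=\E\tilde U_n,\qquad g_t(x)=\E(\tilde U_n\mid\tilde X_t=x)-\theta_n,
$$
$$
\hat U_n=\sum_{t=1}^ng_t(X_{n,t}),\qquad Q_n=U_n-\theta_n-\hat U_n .
$$

\begin{theorem}\label{thQ}
There are constants $C,c>0$, depending only on $r,\gamma,c_0$, such that every admissible array satisfies
\begin{equation}\label{Qup}
|\E Q_n|\le Cn^{r-1}(\ell_n+L_n),\qquad \D Q_n\le Cn^{2r-3}(n\ell_n^2+L_n^3).
\end{equation}
If $L_n\to\infty$ and $L_n=o(n)$, then some admissible array with strictly stationary rows and a homogeneous kernel has $U_n=Q_n$ and, for all large $n$,
\begin{equation}\label{Qlow}
\E Q_n\ge cn^{r-1}L_n,\qquad \D Q_n\ge cn^{2r-3}L_n^3 .
\end{equation}
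\end{theorem}

\begin{corollary}\label{cor2}
Let the array be admissible and $\liminf n^{1-2r}\D U_n>0$. The following variables are asymptotically standard normal:

{\rm(a)} $(U_n-\theta_n)/(\D\hat U_n)^{1/2}$, if $\ln N_n=o(n^{\gamma/2})$;

{\rm(b)} $(U_n-\E U_n)/(\D\hat U_n)^{1/2}$, if $\ln N_n=o(n^{2\gamma/3})$;

{\rm(c)} $(U_n-\E U_n)/(\D U_n)^{1/2}$, if $\ln N_n=o(n^{3\gamma/4})$.

\noindent Each statement becomes false if $o$ is replaced by $O$, even for stationary rows and homogeneous kernels.
\end{corollary}

All these statements also hold for $V_n$; see Section~\ref{secV}.

\section{On the Method of Proof}

Two distances matter. A product of functions of single observations factorizes, up to a negligible error, across gaps of order $\ell_n$. A general function of several observations can be decoupled only across gaps of order $\ell_n+L_n$. A characterizing graph as in~\cite{MM} uses the larger distance only, and leads to a condition at least as strong as $\sqrt{\D U_n}/(n^{r-1}L_n)\to\infty$. We use both distances in a moment count of Yoshihara's type. This removes the terms whose indices are far apart, and what remains is an almost additive function of the time interval.

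For that function we use the stopping argument behind the inequalities of Ottaviani and Hoffmann-J\o rgensen, and then bisect the variance. Blocks chosen by variance rather than by length have been used for mixing sums, for example by Y.~Hafouta~\cite{Haf}.

For the lower bounds we need a stationary sequence of $O(d)$-bit symbols that mixes uniformly in $d$, although two symbols at distance of order $d^{1/\gamma}$ can still satisfy an exact relation. Our relation is incidence between a vector and a hyperplane over $\mathbb F_2$.

\begin{remark}
Incidence over $\mathbb F_2$ is almost invisible to product test functions. This is Lindsey's lemma, used for randomness extraction in~\cite{CG}. It is also well known that $\rho$-mixing does not imply absolute regularity (see~\cite{Brad}). Lemma~\ref{ldust} below is an $L^2$ form of the contraction argument of R.~Dobrushin~\cite{Dob}. Its use of the angles between subspaces determined by projective planes follows the method of H.~Garland, as developed in~\cite{DJ}.
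\end{remark}

We use two standard facts. First (see~\cite{Ibr}), if $\xi$ and $\eta$ are measurable with respect to $\mathcal A$ and $\mathcal B$, then
\begin{equation}\label{cov}
|\cov(\xi,\eta)|\le4\alpha(\mathcal A,\mathcal B)\|\xi\|_\infty\|\eta\|_\infty .
\end{equation}
Second (the theorem of Cs\'aki and Fischer, see~\cite{Brad}), if countably many $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$ are independent, then
\begin{equation}\label{CF}
\rho\Bigl(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Bigr)=\sup_i\rho(\mathcal A_i,\mathcal B_i).
\end{equation}
The $k$th cumulant $\cum_k$ is a polynomial in the moments and is homogeneous of degree $k$. Hence, by H\"older's inequality,
\begin{equation}\label{cum}
|\cum_k\xi-\cum_k\eta|\le C\|\xi-\eta\|_k(\|\xi\|_k+\|\eta\|_k)^{k-1}.
\end{equation}
Here and below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $r,\gamma,c_0$ and the order of the moment considered. We often omit the index $n$.

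\section{Proofs of the Upper Bounds for $U$-statistics}

Apply Hoeffding's decomposition, with respect to the product of the marginal laws, to each kernel in~\eqref{U}. A set $J$ of indices is contained in at most $Cn^{r-|J|}$ tuples. Collecting terms therefore gives the pointwise identity
\begin{equation}\label{H}
U_n=\theta_n+\sum_{J\subset\{1,\ldots,n\},\ 1\le|J|\le r}n^{r-|J|}h_J(X_t,\,t\in J).
\end{equation}
Here $|h_J|\le C$, and $h_J$ has zero integral in each argument with respect to the law of that argument. The terms with $|J|=1$ add up to $\hat U_n$.

Fix an even integer $p\ge2$. Put $m=\lceil K_0\ell\rceil$ and $M=\lceil K_0(\ell+L)\rceil$, where the constant $K_0$ is so large that, by~\eqref{mix},
\begin{equation}\label{mM}
\alpha(m)\le n^{-p-1},\qquad N^{pr}\alpha(M)\le n^{-p-1}.
\end{equation}
We may assume that $M\le n$. Indeed, since $|U_n|+|Q_n|\le Cn^r$, the bounds~\eqref{Qup} are trivial when $M>n$, and the hypothesis of Theorem~\ref{thCLT} forces $M=o(n)$. Put
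$$
\delta=\max\bigl\{\sqrt{m/n},\,M/n\bigr\},\qquad R=\sum_{\diam J>prM}n^{r-|J|}h_J .
$$
Then $n^{-1/2}\le\delta\le1$ and $n^r\delta^2\le C\Delta_n$.

\begin{lemma}\label{lR}
$\|R\|_p\le Cn^r\delta^2$.
\end{lemma}

The other terms of~\eqref{H} are handled by the next statement, in which the alphabet plays no role.

\begin{lemma}\label{lT}
Let $k\ge3$, $n\ge2$, $m\ge1$ and $\alpha(m)\le n^{-k-1}$. For each interval $I\subset\{1,\ldots,n\}$, let $T(I)$ be a centered function of $(X_t,\,t\in I)$, with $T(\varnothing)=0$. Suppose that
\begin{equation}\label{add}
|T(I)-T(I')-T(I'')|\le1
\end{equation}
whenever $I$ is divided into consecutive, possibly empty, intervals $I',I^0,I''$ with $|I^0|\le m$. Put $v(I)=\|T(I)\|_2$. Then
$$
\|T(I)\|_k\le C(1+v(I)),
$$
and $|\cum_kT(I)|\le\psi_k(x)v(I)^k$ whenever $v(I)\ge x\ge1$. The function $\psi_k$ depends only on $k$, and $\psi_k(x)\to0$ as $x\to\infty$.
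\end{lemma}

\begin{proof}[Proof of Lemma~$\ref{lR}$]
We have
\begin{equation}\label{expand}
n^{-rp}\,\E R^p=\sum_{J_1,\ldots,J_p}n^{-|J_1|-\ldots-|J_p|}\;\E\prod_{i=1}^ph_{J_i},
\end{equation}
where each $J_i$ has diameter greater than $prM$. The weights $n^{-\sum|J_i|}$ have a bounded sum, and $\delta^{2p}\ge n^{-p}$. So an error $O(n^{-p-1})$ in each expectation can be ignored.

List the points of $J_1,\ldots,J_p$ in nondecreasing order, with multiplicities, labelling each point by its set. Cut the list into \emph{clusters} wherever a gap exceeds $M$. A cluster has diameter at most $prM$, so each $J_i$ meets at least two clusters.

If two random vectors have at most $N^{pr}$ joint values, then the $\ell^1$ distance between their joint law and the product of their laws is at most $N^{pr}$ times their coefficient $\alpha$. Detaching the clusters from left to right and using~\eqref{mM}, we may therefore compute each expectation in~\eqref{expand} as if the clusters were independent.

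Call a cluster \emph{simple} if it contains at most one point of each $J_i$. Suppose that a simple cluster has a point $t$ at distance greater than $m$ from all other points of the list. Fix the variables in the other clusters. The integrand becomes a product of bounded functions of single variables, and the factor containing $X_t$ has mean zero. Applying~\eqref{cov} on both sides of $t$ bounds the expectation by $C\alpha(m)$. Such lists can be ignored.

We now count the remaining lists. Fix the sequence of labels, and fix for each gap whether it lies in $[0,m]$, $(m,M]$ or $(M,\infty)$. There are at most $C$ such patterns. Consider a cluster of $s$ points that carries $b$ different labels. We claim that it has at most $Cn^s\delta^b$ placements.

If the cluster is not simple, then $b\le s-1$, and the number of placements is at most $n(M+1)^{s-1}\le Cn^s\delta^{s-1}$. If it is simple, then $b=s$ and each of its points has a neighbour within distance $m$. So at least $s/2$ of its gaps are at most $m$, and the number of placements is at most $Cn^s(m/n)^{s/2}\le Cn^s\delta^s$. This proves the claim.

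The sum of $b$ over all clusters is at least $2p$. Hence~\eqref{expand} is at most $C\delta^{2p}$.
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{lT}$]
By~\eqref{add}, deleting the last point of an interval changes $T$ by at most $1$. Thus $|T(I)|\le n$. Let $I=[i,j]$ and $v=v(I)$. For $i-1\le t\le j$, put $I'_t=[i,t]$ and $I''_t=[t+m+1,j]$. By~\eqref{cov}, $|\cov(T(I'_t),T(I''_t))|\le4n^2\alpha(m)\le1$. Together with~\eqref{add}, this gives
\begin{equation}\label{pyth}
\Bigl|v-\sqrt{v(I'_t)^2+v(I''_t)^2}\Bigr|\le3 .
\end{equation}
Put $b=v+3$. Chebyshev's inequality gives $\PP\{|T(I''_t)|>2b\}\le1/4$ for all $t$.

For $x>0$, let $\tau$ be the first $t\in I$ with $|T(I'_t)|>x$, and let $w$ be the probability that it exists. Note that $|T(I'_\tau)|\le x+1$. The event $\{\tau=t\}$ is determined by $X_i,\ldots,X_t$. Summing over $t$ and using~\eqref{add}, we get
\begin{gather*}
\PP\{|T(I)|>x+2+2b\}\le\sum_t\PP\{\tau=t,\ |T(I''_t)|>2b\}\le\tfrac14w+n\alpha(m),\\
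\PP\{|T(I)|>x-1-2b\}\ge\sum_t\PP\{\tau=t,\ |T(I''_t)|\le2b\}\ge\tfrac34w-n\alpha(m).
\end{gather*}
Since $4b+3\le5b$, it follows that for $y\ge0$
$$
\PP\{|T(I)|>y+5b\}\le\tfrac13\PP\{|T(I)|>y\}+\tfrac43n\alpha(m).
$$
Therefore $\PP\{|T(I)|>5bs\}\le3^{-s}+2n\alpha(m)$ for $s=0,1,\ldots$. As $|T(I)|\le n$, we obtain $\E|T(I)|^k\le Cb^k+2n^{k+1}\alpha(m)\le Cb^k$. This is the first assertion.

Define $\psi_k(x)$ as the supremum of $|\cum_kT(I)|/v(I)^k$ over all systems satisfying the hypotheses and all intervals with $v(I)\ge x$. For $x\ge1$ it is finite by the first assertion, and it is nonincreasing.

Let $v$ be large. The numbers $v(I'_t)$ pass from $0$ to $v$ in steps of size at most $1$. Choose $t$ with $|v(I'_t)-v/\sqrt2|\le1$. By~\eqref{pyth}, $|v(I''_t)-v/\sqrt2|\le C$ as well. By~\eqref{cov}, the $k$th cumulant of $T(I'_t)+T(I''_t)$ differs from the sum of the two cumulants by at most $Cn^k\alpha(m)\le C$. Hence~\eqref{cum} and~\eqref{add} give
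$$
|\cum_kT(I)|\le|\cum_kT(I'_t)|+|\cum_kT(I''_t)|+Cv^{k-1}.
$$
Thus, for large $x$,
$$
\psi_k(x)\le2\bigl(2^{-1/2}+C/x\bigr)^k\psi_k(x/2)+C/x .
$$
In the limit, $\psi_k(\infty)\le2^{1-k/2}\psi_k(\infty)$. Since $k\ge3$, we get $\psi_k(\infty)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thCLT}$]
Fix $k\ge3$ and an even $p\ge k$. Put
$$
T(I)=\frac1{K_1\delta^2}\sum_{J\subset I,\ \diam J\le prM}n^{-|J|}(h_J-\E h_J).
$$
The left side of~\eqref{add} involves only the sets $J$ that lie in neither $I'$ nor $I''$. Among them are at most $m$ singletons and, for each $j\ge2$, at most $CM^j$ sets of size $j$. Since $m/n\le\delta^2$ and $(M/n)^j\le\delta^2$, condition~\eqref{add} holds if the constant $K_1$ is large enough.

Write $T=T([1,n])$ and $\Delta=K_1n^r\delta^2\le C\Delta_n$. By Lemma~\ref{lR},
$$
\|U_n-\E U_n-\Delta T\|_k\le C\Delta .
$$
Hence $\|T\|_2=\sqrt{\D U_n}/\Delta+O(1)\to\infty$. Lemma~\ref{lT} and~\eqref{cum} now give $\cum_kU_n^*\to0$. This holds for every $k\ge3$, so the moments of $U_n^*$ converge to the normal moments. Convergence in distribution follows.
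\end{proof}

\begin{proof}[Proof of the bounds~\eqref{Qup}]
Take $p=2$. By Lemma~\ref{lR}, $\|R\|_2\le Cn^r(m/n+M^2/n^2)$. The difference $Q_n-R$ consists of the terms of~\eqref{H} with $|J|\ge2$ and $\diam J\le2rM$. Group them by the value of $\lceil\min J/M\rceil$. There are at most $2n/M$ groups, and each is bounded by $Cn^{r-2}M^2$. So $|Q_n-R|\le Cn^{r-1}M$.

Groups whose numbers differ by more than $2r+1$ are separated by a distance of at least $M$. By~\eqref{cov} and~\eqref{mM}, $\D(Q_n-R)\le C(n/M)n^{2r-4}M^4$. Since $m\le C\ell$ and $\ell\le M\le\min\{n,C(\ell+L)\}$, these estimates give~\eqref{Qup}.
\end{proof}

\section{Proofs of the Lower Bounds for $U$-statistics}

Put $a=1/\gamma-1\ge0$ and let $d\ge32$. A \emph{flag} is a chain of subspaces
$$
\{0\}=W_0\subset W_1\subset\ldots\subset W_d=\mathbb F_2^d,\qquad\dim W_k=k .
$$
For $1\le k\le d-1$, write $\langle k\rangle=\min\{k,d-k\}$. Give each such level $k$ an independent Poisson clock of rate $\langle k\rangle^{-a}$. When clock $k$ rings, replace $W_k$ by a uniform choice among the three subspaces strictly between $W_{k-1}$ and $W_{k+1}$.

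Each replacement preserves the uniform law $\pi$ on flags. Let $W(t)$, $t\in\mathbb R$, be the resulting stationary process. Let $A(t)$ be the nonzero vector of $W_1(t)$, let $B(t)$ be the linear functional with kernel $W_{d-1}(t)$, and put $Y(t)=(A(t),B(t))$.

\begin{lemma}\label{lmix}
There are $C,c>0$, depending only on $\gamma$, such that for all $d$ and all $g\ge1$
$$
\rho\bigl(\sigma(W(t),\,t\le0),\ \sigma(Y(t),\,t\ge g)\bigr)\le C\exp(-cg^\gamma).
$$
\end{lemma}

The proof requires an estimate for a single replacement. Let $P_k$ be the conditional expectation in $L^2(\pi)$ given $(W_j,\,j\ne k)$. It is the transition operator of a ring of clock $k$. Put $\delta_k(\varphi)=\|\varphi-P_k\varphi\|$, where the norm is that of $L^2(\pi)$, and put $\varepsilon=\sqrt2/3<1/2$.

\begin{lemma}\label{ldust}
We have $\delta_k(P_k\varphi)=0$ and, for $j\ne k$,
\begin{equation}\label{dust}
\delta_j(P_k\varphi)\le\delta_j(\varphi)+\varepsilon\,\delta_k(\varphi)\mathbf 1\{|j-k|=1\}.
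\end{equation}
Moreover, $\|\varphi-\pi\varphi\|\le(1-2\varepsilon)^{-1}\sum_k\delta_k(\varphi)$, where $\pi\varphi$ is the mean of $\varphi$.
\end{lemma}

\begin{proof}[Proof of Lemma~$\ref{ldust}$]
The equality holds because $P_k$ is a projection. If $|j-k|\ge2$, then $P_j$ and $P_k$ commute, and~\eqref{dust} follows.

Let $\{j,k\}=\{i,i+1\}$, and let $P$ be the conditional expectation given all the other subspaces. Given those, $(W_i,W_{i+1})$ is a uniform incident point--line pair in the Fano plane of $W_{i+2}/W_{i-1}$. The incidence matrix of this plane times its transpose has entries $3$ on the diagonal and $1$ elsewhere. So its singular values are $3$, on constants, and $\sqrt2$. Consequently, the function $\xi=P_k\varphi-P\varphi$ satisfies $\|P_j\xi\|\le\varepsilon\|\xi\|$.

Put $\eta=\xi-P_j\xi=P_k\varphi-P_jP_k\varphi$, and assume $\eta\ne0$. We have
$$
\|\eta\|^2\ge(1-\varepsilon^2)\|\xi\|^2,\qquad \|\eta\|^2=(\eta,\xi)=(P_k\eta,\xi)\le\|P_k\eta\|\,\|\xi\| .
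$$
Hence $\|P_k\eta\|^2\ge(1-\varepsilon^2)\|\eta\|^2$, that is, $\|\eta-P_k\eta\|\le\varepsilon\|\eta\|$. Since $P_j\eta=0$,
\begin{align*}
\|\eta\|^2=(\eta,P_k\varphi)&=(\eta,\varphi-P_j\varphi)-(\eta-P_k\eta,\varphi-P_k\varphi)\\
&\le\|\eta\|\bigl(\delta_j(\varphi)+\varepsilon\delta_k(\varphi)\bigr).
\end{align*}
This proves~\eqref{dust}.

For the last assertion, repeatedly apply the projection $P_k$ for which the current $\delta_k$ is largest. Each step moves the function by $\delta_k$ and decreases $\sum_j\delta_j$ by at least $(1-2\varepsilon)\delta_k$. The functions therefore converge, after travelling a distance of at most $(1-2\varepsilon)^{-1}\sum_k\delta_k(\varphi)$, to a function with all $\delta_k=0$. Any two flags are connected by single replacements, so the limit is constant. It equals $\pi\varphi$, because the projections preserve the mean.
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{lmix}$]
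\emph{Step 1: reordering the rings.}
Let $\omega$ denote the ring times of all clocks in $(0,\infty)$. It is independent of $\mathcal F=\sigma(W(t),\,t\le0)$. Put $s_0=s'_d=g$. Let $s_k$ be the first ring of clock $k$ after $s_{k-1}$, let $s'_k$ be its first ring after $s'_{k+1}$, and put $\tau_k=\min\{s_k,s'_k\}$. Call a ring of clock $k$ at time $t>0$ \emph{early} if $t<\tau_k$, and \emph{late} otherwise.

By construction, a ring that follows a late ring of the same or a neighbouring clock is itself late. The subspace produced by a ring depends only on the two neighbouring subspaces and on the independent choice attached to that ring. So we may perform all the early rings first and all the late rings afterwards, each in their own order, without changing the subspace produced by any ring.

Let $W^+$ be the flag obtained after the early rings, and let $k_1,\ldots,k_l$ be their levels in chronological order. Given $\omega$, the flag $W^+$ has law $\pi$. All rings before time $g$ are early, and all rings of clocks $1$ and $d-1$ after time $g$ are late. Hence $(Y(t),\,t\ge g)$ is a function of $\omega$, $W^+$ and the choices at the late rings.

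Let $f$ be a square-integrable function of $(Y(t),\,t\ge g)$, and put $\varphi_\omega(W^+)=\E(f\mid\omega,W^+)$. Then
\begin{equation}\label{cond}
\begin{gathered}
\E(f\mid\omega,\mathcal F)=(P_{k_1}\cdots P_{k_l}\varphi_\omega)(W(0)),\\
\pi\varphi_\omega=\E(f\mid\omega),\qquad\|\varphi_\omega\|^2\le\E(f^2\mid\omega).
\end{gathered}
\end{equation}

\emph{Step 2: paths.}
A \emph{path from $(k,t)$} starts at level $k$ just before time $t$ and runs backwards to time $0$. Whenever it meets a ring of its current level, it jumps to a neighbouring level in $\{1,\ldots,d-1\}$. By Step~1, paths from $(k,\tau_k)$ meet only early rings.

Let $w_k$ be the sum of $\varepsilon^{\,\text{number of jumps}}$ over all paths from $(k,\tau_k)$. Each jump has at most two choices, so the same sum with $1/2$ in place of $\varepsilon$ is at most $1$. Thus $w_k\le1$, and $w_k\le(2\varepsilon)^i$ if every such path has at least $i$ jumps.

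Apply Lemma~\ref{ldust} successively to $P_{k_l},\ldots,P_{k_1}$, starting from $\delta_k(\varphi)\le\|\varphi\|$. We obtain
\begin{equation}\label{Gamma}
\|P_{k_1}\cdots P_{k_l}\varphi-\pi\varphi\|\le\Gamma\|\varphi\|,\qquad
\Gamma=\min\Bigl\{1,\frac1{1-2\varepsilon}\sum_kw_k\Bigr\}.
\end{equation}

\emph{Step 3: all paths have many jumps.}
Let $u\ge1$ be an integer, and let $S_u$ be a sum of independent exponential variables with means $1^a,\ldots,u^a$. At least $u/2$ of these means are at least $(u/2)^a$, so $\E\exp(-S_u/(u/2)^a)\le2^{-u/2}$. With $c_1=2^{-a-2}$, Markov's inequality gives
\begin{equation}\label{slow}
\PP\{S_u\le c_1u^{1/\gamma}\}\le e^{u/4}2^{-u/2}\le e^{-u/11}.
\end{equation}

Now fix $k$, and put $u=\max\{\langle k\rangle,g^\gamma\}$ and $t_0=c_1u^{1/\gamma}$. If $u=g^\gamma$, then $\tau_k>g>t_0$. Otherwise $u=\langle k\rangle$, and both $s_k$ and $s'_k$ stochastically dominate $S_u$. In either case $\PP\{\tau_k\le t_0\}\le2e^{-u/11}$.

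Let $i=\lfloor c_2u\rfloor$, where $c_2\in(0,1/2]$ is chosen below. Suppose that $\tau_k>t_0$ and that some path from $(k,\tau_k)$ has at most $i$ jumps. Then so does some path from $(j,t_0)$ with $|j-k|\le i$. There are at most $(2i+1)2^i$ choices of $j$ and of a sequence of $i$ jump directions.

For a fixed choice, the backward waiting times are independent and exponential. Their rates are at least $(2u)^{-a}$, since all levels involved lie within $2i\le u$ of $k$. Put $\mu=t_0(2u)^{-a}=c_12^{-a}u$. The probability of reaching time $0$ with at most $i$ jumps is then at most
$$\PP\{\mathrm{Poisson}(\mu)\le i\}\le2^ie^{-\mu/2}.$$
Choose $c_2$, depending only on $\gamma$, so small that $(2i+1)4^i\le12^i\le e^{\mu/4}$. Then
$$
\E w_k\le2e^{-u/11}+e^{-\mu/4}+(2\varepsilon)^{c_2u}\le C\exp\bigl(-c(\langle k\rangle+g^\gamma)\bigr).
$$
Summing over $k$ gives $\E\Gamma^2\le\E\Gamma\le C\exp(-cg^\gamma)$, uniformly in $d$.

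Finally, let $f'$ be square-integrable and $\mathcal F$-measurable. As $\omega$ is independent of $\mathcal F$, formulas~\eqref{cond}, \eqref{Gamma} and the Cauchy--Schwarz inequality give
$$
|\cov(f,f')|=\bigl|\E\bigl[\bigl(\E(f\mid\omega,\mathcal F)-\E(f\mid\omega)\bigr)f'\bigr]\bigr|
\le(\E\Gamma^2)^{1/2}\|f\|_2\|f'\|_2 .\qedhere
$$
\end{proof}

By Lemma~\ref{lmix}, there is $t_*=t_*(\gamma,c_0)\ge1$ such that the stationary sequence
$$Y_t=(A_t,B_t)=Y(t_*t),\qquad t\in\mathbb Z,$$
satisfies $\rho(t)\le\exp(-c_0t^\gamma)$ for all $t\ge1$ and all $d$. Nevertheless, its vectors and hyperplanes remain incident for a long time. For a nonzero vector $x$ and a nonzero functional $y$, put
$$
\chi(x,y)=(-1)^{y(x)}+\frac1{2^d-1},\qquad e_t=\E\chi(A_0,B_t).
$$
Then $|\chi|\le2$, and $\chi$ has zero mean in each argument under the uniform law.

\begin{lemma}\label{le}
For $t\ge1$ we have $0\le e_t\le2^{d+1}\exp(-c_0t^\gamma)$. Moreover, $e_t\ge1/2$ for $1\le t\le c_3d^{1/\gamma}$, where $c_3=c_3(\gamma,c_0)>0$.
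\end{lemma}

\begin{proof}
The upper bound follows from $e_t=\sum_x\cov(\mathbf 1\{A_0=x\},\chi(x,B_t))$.

Let $\nu(s)=\min\{k:A(0)\in W_k(s)\}$. A ring of clock $k$ affects $\nu$ only if $\nu\in\{k,k+1\}$. It then sets $\nu$ to $k$ or $k+1$ with probabilities $1/3$ and $2/3$. So $\nu$ is a birth-and-death chain on $\{1,\ldots,d\}$, started at $1$, with stationary probabilities $2^{k-1}/(2^d-1)$. Also,
$$
e_t=1-2\PP\{\nu(t_*t)=d\}+\frac1{2^d-1}.
$$
Run an independent stationary copy of the chain, and join the two when they meet. They cannot cross without meeting, so $\PP\{\nu(s)=d\}\le2^{d-1}/(2^d-1)$. Hence $e_t\ge0$.

To reach $d$, the chain needs rings of the clocks $1,2,\ldots,d-1$ in this order. Apply~\eqref{slow} with $u=\lfloor d/2\rfloor\ge16$. It gives $\PP\{\nu(s)=d\}\le e^{-u/11}\le1/4$ for $s\le c_1u^{1/\gamma}$, which proves the last assertion.
\end{proof}

We now arrange for this incidence to appear only across randomly marked times. Let $Y^i=(A^i,B^i)$, $i\in\mathbb Z$, be independent copies of $(Y_t)$. Independently of them, let $\zeta_t$, $t\in\mathbb Z$, be independent Bernoulli variables with mean $q>0$. Define $Z_0=0$, $Z_t-Z_{t-1}=\zeta_t$, and
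\begin{equation}\label{X}
X_t=\bigl(A_t^{Z_t},\,B_t^{Z_t-1}\bigr).
\end{equation}

The variable $X_t$ is uniform on a set of $(2^d-1)^2\le4^d$ pairs. A time shift by $s$, together with a renumbering of the copies by $Z_s$, preserves the joint law. So $(X_t)$ is strictly stationary. The past $(X_t,\,t\le0)$ is a function of $(\zeta_t,\,t\le0)$ and $(Y^i_t,\,t\le0,\,i\in\mathbb Z)$. The future $(X_t,\,t\ge g)$ is a function of $(\zeta_t,\,t\ge1)$ and $(Y^i_t,\,t\ge g,\,i\in\mathbb Z)$. By~\eqref{CF}, the sequence~\eqref{X} also satisfies $\rho(t)\le\exp(-c_0t^\gamma)$.

Put $\Lambda=d^{1/\gamma}$ and
$$
h\bigl((x,y),(x',y')\bigr)=\frac{\chi(x,y')+\chi(x',y)}4,\qquad H_n=\sum_{1\le s<t\le n}h(X_s,X_t).
$$

\begin{lemma}\label{lH}
There are constants $d_0$ and $C_3$ such that, if $d\ge d_0$, $n\ge2C_3\Lambda$ and $q\le1/(2C_3\Lambda)$, then
$$
\E H_n\ge cnq\Lambda^2,\qquad\D H_n\ge cnq\Lambda^4,\qquad\E(H_n^2\mid Z_n=Z_1)\le Cn^2 .
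$$
\end{lemma}

\begin{proof}
We have $4H_n=\sum_{s\ne t}\chi(A_s^{Z_s},B_t^{Z_t-1})$. Given $\zeta$, a term has mean zero unless its two arguments come from the same copy. Thus
$$
4\E(H_n\mid\zeta)=\sum_{s<t}e_{t-s}\mathbf 1\{Z_t-Z_s=1\}.
$$
It follows that
\begin{gather*}
4\E H_n=\sum_{k=1}^{n-1}(n-k)e_k\,kq(1-q)^{k-1},\\
4\cov(H_n,Z_n-Z_1)=\sum_{k=1}^{n-1}(n-k)e_k\,kq(1-q)^{k-1}(1-kq).
\end{gather*}

By Lemma~\ref{le}, we can choose $C_3\ge\max\{1,c_3\}$ so that $e_k\le\exp(-c_0k^\gamma/2)$ for $k>C_3\Lambda$. In either sum, the terms with $k>C_3\Lambda$ then contribute at most $Cnq$ in absolute value. The terms with $k\le C_3\Lambda$ are nonnegative, and those with $k\le c_3\Lambda$ are at least $nqk/16$. So both sums are at least $cnq\Lambda^2$ when $d$ is large. Since $\D(Z_n-Z_1)\le nq$, the Cauchy--Schwarz inequality gives the bound on $\D H_n$.

Given $Z_n=Z_1$, the variable $4H_n$ is distributed as $\sum_{s\ne t}\chi(A^1_s,B^0_t)$. Conditioning on $Y^0$ or on $Y^1$, we get
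\begin{align*}
\bigl|\E\chi(A^1_s,B^0_t)\chi(A^1_{s'},B^0_{t'})\bigr|&\le4\min\bigl\{e^{-c_0|s-s'|^\gamma},e^{-c_0|t-t'|^\gamma}\bigr\}\\
&\le4e^{-c_0(|s-s'|^\gamma+|t-t'|^\gamma)/2}.
\end{align*}
The sum of these bounds over all four indices is at most $Cn^2$.
\end{proof}

To pass to order $r$, take the homogeneous kernel
\begin{equation}\label{f}
f(x_1,\ldots,x_r)=\frac1{C_r^2}\sum_{i<j}h(x_i,x_j),\qquad\text{so that}\quad U_n=\frac{C_{n-2}^{r-2}}{C_r^2}\,H_n .
\end{equation}
Here $C_n^k$ is the binomial coefficient. Given $N_n$, we choose $d=\lfloor\log_4N_n\rfloor$. For large $N_n$, the number $\Lambda$ is then of the same order as $L_n$. In the constructions below, the finitely many small $n$ are filled with constant rows and zero kernels.

\begin{proof}[Proof of Theorem~$\ref{thEx}$]
Let $q=\lambda/n$, where $\lambda$ is a large constant. For each large $n$ we use one of two constructions.

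If $L_n^2\ge n\ell_n$, use~\eqref{X} and~\eqref{f}. Lemma~\ref{lH} applies because $L_n=o(n)$. It gives
$$\D U_n\ge c\lambda n^{2r-4}L_n^4\ge c\lambda\Delta_n^2.$$
We have $\PP\{Z_n=Z_1\}\to e^{-\lambda}$, so the last bound of Lemma~\ref{lH} yields $\PP\{|H_n|\le Cn\}\ge e^{-\lambda}/3$. On the other hand, $\sqrt{\D H_n}\ge cL_n^2\ge cn\ell_n$. Hence $U_n^*$ gives mass at least $e^{-\lambda}/3$ to an interval of length $O(1/\ell_n)$.

If $L_n^2<n\ell_n$, the usual example with rare runs suffices. Put $w=\lfloor(2c_0)^{-1/\gamma}\ell_n\rfloor$,
$$
X_t=\max\{\zeta_{t-w+1},\ldots,\zeta_t\},\qquad f(x_1,\ldots,x_r)=(x_1+\ldots+x_r)/r .
$$
Then $\alpha(t)=0$ for $t\ge w$. Outside an event of probability at most $qw$, the sequence $(X_t,\,t\ge1)$ equals a function of $(\zeta_t,\,t\ge1)$. So for $t<w$ we have $\alpha(t)\le2qw\le n^{-1/2}\le\exp(-c_0t^\gamma)$. Projection onto $\zeta_1,\ldots,\zeta_{n-w}$ gives
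$$
\D\sum_{t=1}^nX_t\ge(n-w)w^2q(1-q)^{2w}\sim\lambda w^2 .
$$
Hence again $\D U_n\ge c\lambda\Delta_n^2$, while $\PP\{U_n=0\}=(1-q)^{n+w-1}\to e^{-\lambda}$.

Choose $\lambda\ge1$ with $c\lambda\ge K$. In both cases $U_n^*$ gives mass bounded away from zero to intervals of vanishing length. This excludes a normal limit along any subsequence.
\end{proof}

\begin{proof}[End of the proof of Theorem~$\ref{thQ}$]
Use~\eqref{X} and~\eqref{f} with $q=1/(2C_3\Lambda)$. The function $h$ has zero mean in each argument, so $\theta_n=0$ and $\hat U_n=0$. Lemma~\ref{lH} gives~\eqref{Qlow}.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor1}$]
The condition on $N_n$ is equivalent to $\Delta_n^2=o(n^{2(r-1)+\varkappa})$, so it is sufficient by Theorem~\ref{thCLT}.

If it fails, then $\ln N_n\ge bn^{\gamma(2+\varkappa)/4}$ for some $b>0$ and infinitely many $n$. For these $n$, use the rows given by Theorem~\ref{thEx} for the alphabet sizes $\max\{2,\lfloor\exp(bn^{\gamma(2+\varkappa)/4})\rfloor\}$. For the other $n$, use independent symmetric signs and the kernel $(x_1+\ldots+x_r)/r$, for which $\D U_n$ is of order $n^{2r-1}$. The variance condition holds, and $U_n^*$ is not asymptotically normal.
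\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor2}$]
Statement (c) and its sharpness are the case $\varkappa=1$ of Corollary~\ref{cor1}. In case (b), \eqref{Qup} gives $\D Q_n=o(\D U_n)$, so $\D\hat U_n/\D U_n\to1$. In case (a), it also gives $\E U_n-\theta_n=\E Q_n=o(n^{r-1/2})$. Thus (a) and (b) follow from (c).

For their sharpness, take the example from the proof of~\eqref{Qlow}. Attach to each $X_t$ an independent symmetric sign, and average the kernel with the arithmetic mean of the $r$ signs. This doubles the alphabet, preserves~\eqref{mix} by~\eqref{CF}, and halves $Q_n$. Now $\hat U_n$ is independent of $Q_n$, and $\D\hat U_n$ is of order $n^{2r-1}$.

If $L_n$ is of order $n^{1/2}$, then (b) holds but $\E U_n-\theta_n\ge c(\D\hat U_n)^{1/2}$, so (a) fails. If $L_n$ is of order $n^{2/3}$, then (c) holds but $\D U_n\ge(1+c)\D\hat U_n$, so (b) fails.
\end{proof}

\section{Remarks About the Proofs for $V$-statistics}\label{secV}

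Define $\theta_n$, the linear part and the remainder $Q_n$ from~\eqref{V} as they were defined from~\eqref{U}. Regard each kernel as a function of the distinct variables among its arguments. A set $J$ is contained in at most $r^{|J|}n^{r-|J|}$ tuples, so $V_n$ also has a decomposition of the form~\eqref{H}. The upper bounds use nothing else about the statistic.

For the kernel~\eqref{f},
$$
V_n=2n^{r-2}H'_n,\qquad H'_n=H_n+\frac12\sum_{t=1}^nh(X_t,X_t).
$$
The two components of $X_t$ come from different copies of $Y$, so $\E(h(X_t,X_t)\mid\zeta)=0$. The first two bounds of Lemma~\ref{lH} therefore hold for $H'_n$. The proof of the third bound applies equally with the terms $s=t$ included. Finally, the kernel $(x_1+\ldots+x_r)/r$ gives $V_n=n^{r-1}\sum_tX_t$. Hence Theorems~\ref{thCLT}--\ref{thQ} and both corollaries hold for $V$-statistics.

\begin{thebibliography}{99}

\bibitem{Hoeff} W.~Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} \textbf{19} (1948), 293--325.

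\bibitem{Yosh} K.~Yoshihara, Limiting behavior of $U$-statistics for stationary, absolutely regular processes, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{35} (1976), 237--252.

\bibitem{MM} V.~G.~Mikhailov, N.~M.~Mezhennaya, Normal approximation for $U$- and $V$-statistics of a stationary absolutely regular sequence, arXiv:1904.06691 (2019).

\bibitem{DW} H.~Dehling, M.~Wendler, Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data, \emph{J. Multivariate Anal.} \textbf{101} (2010), 126--137.

\bibitem{Gir} D.~Giraudo, Functional central limit theorems for $U$-statistics of $\beta$-mixing data, arXiv:2605.30999 (2026).

\bibitem{Haf} Y.~Hafouta, Convergence rates in the functional CLT for $\alpha$-mixing triangular arrays, arXiv:2107.02234 (2021).

\bibitem{CG} B.~Chor, O.~Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, \emph{SIAM J. Comput.} \textbf{17} (1988), 230--261.

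\bibitem{Brad} R.~C.~Bradley, Basic properties of strong mixing conditions. A survey and some open questions, \emph{Probab. Surveys} \textbf{2} (2005), 107--144.

\bibitem{Dob} R.~L.~Dobrushin, The description of a random field by means of conditional probabilities and conditions of its regularity, \emph{Theory Probab. Appl.} \textbf{13} (1968), 197--224.

\bibitem{DJ} J.~Dymara, T.~Januszkiewicz, Cohomology of buildings and their automorphism groups, \emph{Invent. Math.} \textbf{150} (2002), 579--627.

\bibitem{Ibr} I.~A.~Ibragimov, Some limit theorems for stationary processes, \emph{Theory Probab. Appl.} \textbf{7} (1962), 349--382.

\end{thebibliography}

\end{document}
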